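# Model Based Clustering with Sparsely Dependent Noise: Root-n Estimation of Cluster Contrasts and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite mixtures with independent labels and an additive noise that is independent of the labels but dependent across observations in an unknown way. The dependence need only be sparse: average correlations tend to zero, however slowly. The parameters lie in a known compact set. For every Gaussian mixture, we estimate the weights, mean differences and covariance differences at the rate $n^{-1/2}$, with one normal limit for all such dependence. Analogous results hold for exponential power location mixtures with shape $\beta>1$ (apart from countably many scales in dimension one), and for almost every mixture with component-specific shapes $\beta_k>1$ observed in Gaussian noise. For Gaussian mixtures whose covariances strictly exceed that of the dependent noise, we find the exact local minimax risk. It is already forced by correlated clumps of size $\log n$. For location mixtures with $\beta<1$ in dimension at least two there is a dichotomy at almost every parameter: root-$n$ estimation is possible if all weights are below one half, and otherwise no rate is possible. For the above location mixtures with $\beta>1$, we give a clustering rule whose error exceeds that of the marginal Bayes rule by at most $O_p(n^{-1/2+\epsilon})$.

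*Key words:* Exponential power mixtures, model based clustering, general dependence, estimating equations, local asymptotic minimax risk.

*Short title:* Mixtures with dependent noise

## 1 Introduction

Mixture models are routinely fitted to observations, such as genes, that are correlated in ways nobody can specify. Zhang and Liang (2007) showed by simulation that this can seriously distort a cluster analysis. They asked how large the damage is and how it can be repaired, and they established consistency of the marginal likelihood estimator when an average pairwise correlation tends to zero. Their condition gives no rate and no standard errors, since it allows sample averages to converge arbitrarily slowly.

Later work has described the distortion or bounded it. Efron (2007), Schwartzman (2010) and Azriel and Schwartzman (2015) studied the histogram of correlated normal variables. Sun and Stephens (2018) modelled its deformation by Gaussian derivatives, fitted these jointly with a mixture, and assessed the method numerically. For nonparametric mixing distributions, Han and Zhang (2026) and Chen, Deb and Ignatiadis (2026) obtained rates for the marginal likelihood estimator in terms of an effective sample size determined by the dependence.

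We show that, for finite mixtures, the effective sample size can be irrelevant to the parameters that distinguish one cluster from another. To see why, let $x_i=\mu_{c_i}+z_i$ on the line, with independent labels $c_i\in\{1,2\}$ of probabilities $\pi_1,\pi_2$. The complex number

$$\zeta_0=\frac{\log(\pi_1/\pi_2)+\mathrm i\pi}{\mu_2-\mu_1}$$

solves $\pi_1e^{\zeta\mu_1}+\pi_2e^{\zeta\mu_2}=0$. Given the noise, the variables $e^{\zeta_0x_i}$ are therefore independent with mean zero, whatever values the $z_i$ take. The empirical moment generating function may be badly distorted elsewhere, but it is $O_p(n^{-1/2})$ at $\zeta_0$. Moreover $\zeta_0$ determines both the weights and the distance between the centres.

The paper has two goals. The first is to turn this observation into estimators, confidence regions and a clustering rule in any dimension. These use no stationarity, no ordering of the observations and no bound on the strength of the dependence. The second is to determine what unknown dependence costs. For Gaussian mixtures the cost is an explicit loss of Fisher information. For heavy tailed clusters it can be the loss of every rate.

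Several ingredients have precedents. Moment equations valid for every value of an incidental parameter are the subject of functional differencing (Bonhomme, 2012), and we combine them by the regularised method of Carrasco and Florens (2000). Gassiat and Rousseau (2013) used complex zeros to identify translation mixtures in the opposite setting, with dependent labels and independent noise. The threshold one half appears in their inversion of the mixing operator; see also Moreno (1973). Our Lemma A.5 is a completeness theorem of the kind studied by Newman and Shapiro (1966) in Fock space.

Section 2 defines the models. Sections 3 and 4 give the estimating functions and the algorithm, and Section 5 gives the clustering rule. The theorems are stated in Section 6, and Section 7 concludes. The proofs are in the Appendix.

## 2 Mixtures with generally dependent noise

Let $\mathrm{epd}_p(\mu,\Sigma,\beta)$ be the exponential power distribution on $\mathbb R^p$, with density proportional to $\exp[-\{(x-\mu)^T\Sigma^{-1}(x-\mu)\}^{\beta/2}]$. We observe

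$$x_i=y_i+z_i,\qquad 1\le i\le n.$$

The vector $y_i$ carries a label $c_i\in\{1,\dots,m\}$, where $m\ge2$ and $P(c_i=k)=\pi_k>0$. The noise vectors $z_i$ have a common marginal law $g$. Their joint law is unknown and may change with $n$. We consider three models.

**Model I (Gaussian mixtures).** Given $c_i=k$, $y_i\sim N(\mu_k,\Sigma_k-\Sigma_0)$, and $g=N(0,\Sigma_0)$ for a fixed unknown $\Sigma_0$ with $0<\Sigma_0\le\Sigma_k$. The pairs $(\mu_k,\Sigma_k)$ are distinct. Thus $x_i\sim\sum_k\pi_kN(\mu_k,\Sigma_k)$, and every Gaussian mixture arises in this way. One may also require the $\Sigma_k$ to be equal, diagonal or spherical.

**Model II (exponential power location mixtures).** Here $y_i=\mu_{c_i}$ with distinct $\mu_k$, and $g=\mathrm{epd}_p(0,\Sigma,\beta)$.

**Model III (component-specific shapes).** Given $c_i=k$, $y_i\sim\mathrm{epd}_p(\mu_k,\Sigma_k,\beta_k)$, where the $\beta_k>1$ are distinct and differ from $2$. The noise is $g=N(0,\Sigma_0)$ with $\Sigma_0\ge0$ unknown.

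Let $\psi$ collect the parameters of the marginal density $f=f_\psi$ of $x_i$. In Model I this excludes $\Sigma_0$. Put $\bar\mu=m^{-1}\sum_k\mu_k$ and $d_k=\mu_k-\bar\mu$. In Model I put also $\bar\Sigma=m^{-1}\sum_k\Sigma_k$ and $D_k=\Sigma_k-\bar\Sigma$. The *contrast parameter* in the three models is

$$\theta=(\pi_k,d_k,D_k)_{k\le m},\qquad\theta=(\pi_k,d_k)_{k\le m},\qquad\theta=(\pi_k,d_k,\Sigma_k,\beta_k)_{k\le m}.$$

It ranges over an open subset $\Theta$ of an affine space. Statements about estimators hold after a suitable relabelling of the components.

For $\zeta\in\mathbb C^p$ write $\zeta\cdot x=\sum_j\zeta_jx_j$. In Models I and II define

$$M_\theta(\zeta)=\sum_k\pi_k\exp(\zeta\cdot d_k+\zeta^TD_k\zeta/2),$$

with $D_k=0$ in Model II. In Model III define $M_\theta(\zeta)=Ee^{\zeta\cdot(y_i-\bar\mu)}$. In each case $Ee^{\zeta\cdot y_i}/M_\theta(\zeta)$ is entire. Provided that $\beta>1$ in Model II,

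$$Ee^{\zeta\cdot x_i}=K(\zeta)M_\theta(\zeta)\tag{2.1}$$

with $K$ entire. In Models I and III, $K$ has no zeros.

## 3 Estimation

Let $P_n$ and $P_n^z$ be the empirical distributions of the $x_i$ and the $z_i$. For a function $a$, put $Ta(z)=Ea(y_1+z)$. If the $y_i$ are independent of each other and of the noise, then

$$\operatorname{var}(P_na)=n^{-1}E\operatorname{var}\{a(x_1)\mid z_1\}+\operatorname{var}(P_n^zTa).\tag{3.1}$$

When the noise consists of $n_1$ independent clumps of equal size, each containing identical vectors, the last term equals $\operatorname{var}\{Ta(z_1)\}/n_1$. So an estimating equation, including a likelihood equation, can be arbitrarily inaccurate on the scale $n^{-1/2}$ unless $Ta$ is constant. We look for functions with $Ta=0$.

Call $b\in\mathbb C^p$ *admissible* for $\theta$ if $M_\theta(\tau b)\ne0$ whenever $|\tau|=1$. For such $b$ and an integer $j\ge0$, set

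$$h_{b,j}(x,\theta)=\frac1{2\pi\mathrm i}\oint_{|\tau|=1}\frac{\tau^je^{\tau b\cdot x}}{M_\theta(\tau b)}\,d\tau .\tag{3.2}$$

Cauchy's theorem gives $Th_{b,j}(\cdot,\theta)=0$ when $\theta$ is the true contrast. If the enclosed zeros are simple, (3.2) is a combination of exponentials like the one in Section 1. The contour form stays smooth in $\theta$ when zeros collide.

We collect these functions into one. For each $b\in(\mathbb Q+\mathrm i\mathbb Q)^p$, the set of $\theta$ for which $b$ is admissible is open. On it choose countably many smooth, compactly supported functions $\chi$ that are invariant under relabelling and have no common zero. List the real and imaginary parts of all the products $\chi(\theta)h_{b,j}(x,\theta)$, extended by zero. Each grows at most exponentially in $x$. Rescale the $l$-th so that it and its first two $\theta$-derivatives are bounded by $2^{-l}F(x)$, where

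$$F(x)=\exp\{|x|\log(e+|x|)\}.$$

The resulting sequence is a function $h(x,\theta)$ with values in $\ell^2$. The envelope $F$ has all moments, locally uniformly in $\psi$, when all shapes exceed one.

## 4 Algorithm

Fix $\lambda>0$, and let $\Psi$ be a compact set of parameters, closed under relabelling.

1. Let $\tilde\psi\in\Psi$ minimise the bounded Lipschitz distance between $f_{\tilde\psi}$ and $P_n$. Let $\theta^{(0)}$ be its contrast.

2. At $\theta^{(0)}$ compute $\hat J=P_n\partial_\theta h$, $\hat\Omega=P_n(h\otimes h)$ and
$$\hat B=\{\hat J^*(\hat\Omega+\lambda)^{-1}\hat J\}^{-1}\hat J^*(\hat\Omega+\lambda)^{-1}.$$
Put $\hat B=0$ if the inverse does not exist.

3. Iterate $\theta^{(v+1)}=\theta^{(v)}-\hat BP_nh(\cdot,\theta^{(v)})$. Return $\hat\theta=\theta^{(n)}$ and $\hat V=\hat B\hat\Omega\hat B^*$.

The first step is consistent at an unknown rate. Its only task is to reach a neighbourhood in which the iteration contracts.

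## 5 Cluster analysis

Consider Model II with $\beta>1$. A rule $\varphi:\mathbb R^p\to\{1,\dots,m\}$ has error

$$L_n(\varphi)=n^{-1}\#\{i:\varphi(x_i)\ne c_i\}.$$

The marginal Bayes rule is $\varphi_\psi(x)=\arg\max_k\pi_kg(x-\mu_k)$. It involves $\bar\mu$, $\Sigma$ and $\beta$, which are not part of $\theta$. We therefore estimate the accuracy of each candidate rule directly.

Put $q=\lceil\log n/\log\log n\rceil$, $R=q/\log\log n$ and $\varepsilon_n=n^{-1/2}\log n$. Let $k_0$ maximise $|\hat d_k|$. For a contrast $\vartheta=(\pi_k,d_k)_k$, let $\nu_k$ be the point mass of size $\pi_k/\pi_{k_0}$ at $d_k-d_{k_0}$, and let $\nu=\sum_{k\ne k_0}\nu_k$. With $A_k=\{x:|x|\le R,\ \varphi(x)=k\}$, define

$$a_\varphi(x,\vartheta)=\sum_{k=1}^m\sum_{j=0}^{q-1}(-1)^j(\nu_k*\nu^{*j})(A_k-x).$$

Take a deterministic $1/n$-net of $\Psi$ with $n^{O(1)}$ points. Among the rules $\varphi_{\psi'}$ with $\psi'$ in this net, let $\hat\varphi$ maximise

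$$\inf_{|\vartheta-\hat\theta|\le\varepsilon_n}P_na_\varphi(\cdot,\vartheta).$$

## 6 Theoretical properties

### 6.1 Asymptotic normality

We use the following conditions.

**(C1)** The pairs $(c_i,y_i)$ are iid and independent of $(z_1,\dots,z_n)$.

**(C2)** For every bounded Lipschitz function $a$, $\;n^{-2}\sum_{i,j}\operatorname{cov}\{a(z_i),a(z_j)\}\to0$.

**(C3)** The parameter $\psi$ belongs to a known compact subset $\Psi$ of the parameter space.

Condition (C2) is the sparse correlation condition of Zhang and Liang (2007), applied to bounded functions of the noise. It holds for independent clumps of maximal size $o(n)$, for any stationary ergodic sequence listed in any order, and for jointly Gaussian noise with $n^{-2}\sum_{i,j}\|\operatorname{cov}(z_i,z_j)\|\to0$.

**Theorem 1** *Assume (C1)–(C3), and let the data have parameter $\psi_n\to\psi$, with contrast $\theta_n\to\theta$. Suppose that one of the following holds:*

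*(a) Model I;*

*(b) Model II with $\beta>1$, where for $p=1$ the scale $\Sigma$ lies outside a countable set depending on $(\theta,\beta)$;*

*(c) Model III, with $\theta$ outside a Lebesgue null set.*

*Then*

$$\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,V_\lambda),\qquad\hat V\to V_\lambda\ \text{ in probability}.$$

*The matrix $V_\lambda$ is positive definite and depends only on $\psi$, $\lambda$ and $h$.*

Thus the Wald ellipsoid based on $\hat V$ has the correct asymptotic coverage under every sparse dependence.

**Remark 6.1** If $\Psi$ is a finite union of compact sets with different values of $m$, Step 1 selects the true $m$ with probability tending to one, and the theorem is unchanged.

**Remark 6.2** In Model I the remaining parameters $\bar\mu$ and $\bar\Sigma$ cannot be estimated at any rate valid throughout the setting of Theorem 1. This is proved after Lemma A.6.

### 6.2 The cost of unknown dependence

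Consider Model I, and let $s=\nabla_\theta\log f$, with $\bar\mu$ and $\bar\Sigma$ held fixed. Let $\mathcal N$ be the closed span in $L^2(f)$ of all the functions $\partial_x^\alpha f/f$. Let $s_*$ be the projection of $s$ on $\mathcal N^\perp$, and put

$$I_*=E(s_*s_*^T).$$

Fix $r\in(0,1)$. Let $\mathcal C_n$ consist of the jointly Gaussian noise laws with independent clumps of size at most $\log n$, in which distinct members of a clump have covariance $r\Sigma_0$. Let $\mathcal D_n\supseteq\mathcal C_n$ be any classes of noise laws with marginals $g$ such that every sequence drawn from them satisfies (C2).

**Theorem 2** *In Model I, $I_*$ is positive definite.*

*(a) Assume (C1) and $\Sigma_0<\Sigma_k$ for all $k$. Let $\ell\ge0$ be bounded and continuous, with symmetric convex sublevel sets. Then*

$$\sup_{H\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \inf_{\check\theta}\ \max_{t\in H}\ \sup_{\mathcal D_n}\ E_{\theta+t/\sqrt n}\,\ell\{\sqrt n(\check\theta-\theta)-t\}=E\,\ell\{N(0,I_*^{-1})\},$$

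*where the infimum is over all estimators. The same holds with $\limsup$.*

*(b) Suppose that the true $\Sigma_k$ are all equal, or that their pairwise differences are nonsingular and one of them exceeds all the others. Then $V_\lambda\to I_*^{-1}$ as $\lambda\downarrow0$.*

By (a), arbitrary sparse dependence costs no more than weakly correlated clumps of logarithmic size. By (b), the algorithm comes arbitrarily close to the bound in many cases, including all univariate or spherical mixtures with distinct variances.

**Remark 6.3** Let $p=1$ and $m=2$, with equal variances, $\Delta=\mu_2-\mu_1>0$ and $\rho=\pi_1/\pi_2$. Then $\mathcal N^\perp$ consists of the functions with $a(x+\Delta)=-\rho a(x)$. Projecting on this space gives

$$I_*=\int_0^\Delta\frac{u(x)u(x)^T}{\sum_{j\in\mathbb Z}\rho^{2j}f(x+j\Delta)}\,dx,\qquad u(x)=\sum_{j\in\mathbb Z}(-\rho)^j\nabla_\theta f(x+j\Delta).$$

### 6.3 Heavy tails

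For $\beta<1$ the noise has no exponential moments, and we use only real zeros of the characteristic function of $y_i$. The relevant condition is the following.

**(C4)** The vectors $\mu_k-\mu_1$, $k\ge2$, are linearly independent over $\mathbb Q$. The components can be split into three groups, each of total weight less than $1/2$, whose weighted centres are not collinear.

**Theorem 3** *Consider Model II under (C1).*

*(a) Let $\beta<1$ and $\max_k\pi_k>1/2$, and fix $(\bar\mu,\Sigma,\beta)$. For every sequence $\theta_n\to\theta$ there is a noise satisfying (C2) under which the data with contrast $\theta_n$ are within $o(1)$, in total variation, of an iid sample with contrast $\theta$.*

*(b) Let $\beta\le1$, and assume (C2)–(C4). With a different function $h$, not depending on $\psi$, the conclusions of Theorem 1 hold.*

**Remark 6.4** Part (a) excludes every rate $\delta_n\to0$ for every nonconstant linear function of $\theta$, because we may move that function by $\sqrt{\delta_n}$. On the other hand, when $p\ge2$, (C4) holds for almost all parameters with $\max_k\pi_k<1/2$. Indeed, if $j$ is the first index with $\pi_1+\dots+\pi_j>1/2$, the groups $\{k<j\}$, $\{j\}$ and $\{k>j\}$ serve outside a null set. Hence, for $p\ge2$, $\beta\ne1$ and almost every $\theta$, root-$n$ estimation is possible exactly when $\beta>1$ or $\max_k\pi_k<1/2$. Otherwise there is no rate.

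### 6.4 Misclassification

**Theorem 4** *Under the assumptions of Theorem 1(b), with $\psi_n=\psi$, for every $\epsilon>0$,*

$$L_n(\hat\varphi)\le L_n(\varphi_\psi)+O_p(n^{-1/2+\epsilon}).$$

The expectation of $L_n(\varphi_\psi)$ is the Bayes error for independent data with known parameters.

## 7 Conclusion

With independent labels and light tails, the contrasts between clusters can be estimated at the parametric rate without learning anything about a sparse dependence in the noise. For Gaussian mixtures, the information lost is the part of the score explained by derivatives of the density. For heavy tailed location mixtures, a majority cluster destroys every rate.

The results rely on (C1), so they do not cover labels aligned with the clumps, as in Example 1 of Zhang and Liang (2007). They are asymptotic, and the variances can be large when clusters overlap heavily. We have not settled $\beta=1$ outside (C4), or $p=1$ and $\beta<1$ without a majority cluster. Outside the cases of Theorem 2(b), our estimator attaining the bound in Theorem 2(a) uses the centre of the local neighbourhood.

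## Appendix: Proofs of the main theorems

Constants $c,C>0$ may change from line to line. A dot over a symbol denotes the derivative in a real tangent direction $\dot\theta$. Thus $\sum_k\dot\pi_k=0$, $\sum_k\dot d_k=0$ and $\sum_k\dot D_k=0$. We write $M=M_\theta$.

**Lemma A.1** *Under (C1)–(C3) with $\psi_n\to\psi$, $P_n$ converges weakly to $f$ in probability, and $\tilde\psi\to\psi$ in probability. If $g$ does not vary with $n$, then (C2) implies $P_n^za\to\int a\,dg$ in probability for every $a\in L^1(g)$.*

**Proof of Lemma A.1:** Let $a$ be bounded and Lipschitz. The function $Ta$ under $\psi_n$ converges uniformly to its value under $\psi$, which is bounded and Lipschitz. By (3.1) and (C2), $\operatorname{var}(P_na)\to0$, while $EP_na\to\int af$. This gives weak convergence. The last assertion follows from $E|P_n^za|\le\|a\|_{L^1(g)}$ and the density of bounded Lipschitz functions.

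By compactness, $\tilde\psi$ is consistent if $f$ determines $\psi$ up to relabelling. For Model I this is the identifiability of finite Gaussian mixtures (Yakowitz and Spragins, 1968).

In Model II, $-\log f(x)\sim(x^T\Sigma^{-1}x)^{\beta/2}$ at infinity, which determines $g$. Division then gives the characteristic function of $y_i$ near the origin, and this function is entire.

In Model III, let $\beta$ be the smallest shape and put $\gamma=\beta/(\beta-1)\ne2$. For real $b\ne0$, Laplace's method gives, as $\tau\to\infty$,

$$\log Ee^{\tau b\cdot x_i}=c(b)\tau^\gamma+\tau^2b^T\Sigma_0b/2+O(\tau).$$

This determines $\Sigma_0$, and hence the density of $y_i$. At infinity that density is asymptotic to the weighted component of smallest shape. The expansion of its logarithm determines successively the shape and scatter, the centre and the weight. Subtract this component and repeat. ∎

**Lemma A.2** *Assume (C1)–(C3) and $\psi_n\to\psi$. Let $h$ take values in $\ell^2$ and be invariant under relabelling. Suppose that:*

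*(i) $h$ and its first two $\theta$-derivatives are continuous and bounded by a continuous $F(x)$, with $EF(x_1)^4$ bounded near $\psi$;*

*(ii) $Th(\cdot,\vartheta)=0$ whenever $y_1$ has contrast $\vartheta$;*

*(iii) $J=E_\psi\partial_\theta h(x_1,\theta)$ is injective.*

*Then the conclusions of Theorem 1 hold with $V_\lambda=B\Omega B^*$, where $\Omega=E_\psi(h\otimes h)$ and $B$ is formed from $(J,\Omega)$ as in Step 2.*

**Proof of Lemma A.2:** By truncation and finite dimensional projection, Lemma A.1 gives a law of large numbers for continuous Hilbert space valued functions bounded by $1+F^2$. With (i), this gives $\hat J\to J$, $\hat\Omega\to\Omega$ and $\hat B\to B$ in probability. Also $BJ$ is the identity.

By (ii), the $h(x_i,\theta_n)$ are independent and centred given the noise. Hence $E\|P_nh(\cdot,\theta_n)\|^2=O(1/n)$. The conditional covariance of $\sqrt nBP_nh(\cdot,\theta_n)$ differs by $O_p(n^{-1/2})$ from $BP_n\{h(\cdot,\theta_n)^{\otimes2}\}B^*$, and so tends to $V_\lambda$. The conditional Lyapunov sum of third moments has expectation $O(n^{-1/2})$. The central limit theorem, applied conditionally, yields

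$$\sqrt nBP_nh(\cdot,\theta_n)\Rightarrow N(0,V_\lambda).$$

Let $\Phi(\vartheta)=\vartheta-\hat BP_nh(\cdot,\vartheta)$. Uniformly in $\vartheta$,

$$\|\partial\Phi(\vartheta)\|\le o_p(1)+\{C+o_p(1)\}|\vartheta-\theta_n|,\qquad\Phi(\theta_n)-\theta_n=O_p(n^{-1/2}).$$

With probability tending to one, $\Phi$ is therefore a $1/2$-contraction of a ball of fixed small radius about $\theta_n$, and this ball contains $\theta^{(0)}$. The fixed point is within $O_p(n^{-1/2})$ of $\theta_n$. By the same derivative bound it equals $\theta_n-BP_nh(\cdot,\theta_n)+o_p(n^{-1/2})$. It is within $C2^{-n}$ of $\hat\theta$.

Finally, (i) and (ii) give

$$E_\vartheta h(x_1,\theta)=E_\vartheta\{h(x_1,\theta)-h(x_1,\vartheta)\}=-J(\vartheta-\theta)+o(|\vartheta-\theta|).\tag{A.1}$$

If $v^TV_\lambda v=0$, then $v^TBh(\cdot,\theta)$ vanishes everywhere, since $f>0$. Then (A.1) forces $v^T=v^TBJ=0$. ∎

**Lemma A.3** *Let $S$ be entire on $\mathbb C^p$. If $\oint_{|\tau|=1}\tau^j(S/M)(\tau b)\,d\tau=0$ for all $j\ge0$ and all admissible rational $b$, then $S/M$ is entire.*

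**Proof of Lemma A.3:** By continuity the integrals vanish for all admissible $b$. Then $\tau\mapsto(S/M)(\tau b)$ has no pole in the unit disc, since otherwise multiplication by a polynomial would leave exactly one simple pole. Given $\zeta_0$, choose $\rho>1$ with $\rho\zeta_0$ admissible. This is possible because $M(0)=1$. For $\zeta$ near $\zeta_0$ with $M(\zeta)\ne0$,

$$(S/M)(\zeta)=\frac1{2\pi\mathrm i}\oint_{|\tau|=\rho}\frac{(S/M)(\tau\zeta)}{\tau-1}\,d\tau .$$

The right side is holomorphic near $\zeta_0$. ∎

**Lemma A.4** *In Models I and II, if $W=\dot M/M$ is entire, then $\dot\theta=0$. In Model III the same holds for all $\theta$ outside a null set.*

**Proof of Lemma A.4:** *Models I and II.* Write $M=\sum_k\pi_ke^{Q_k}$ and $\dot M=\sum_k\pi_kR_ke^{Q_k}$, where $R_k=\dot\pi_k/\pi_k+\dot Q_k$. Restrict to a generic complex line through the origin, on which the $Q_k$ are distinct polynomials vanishing at zero.

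On all but finitely many rays one exponential dominates the others, so $W(\tau)=O(|\tau|^2)$ along those rays. As an entire quotient of functions of order at most two, $W$ has order at most two. The Phragmén–Lindelöf theorem, applied in sectors of opening less than $\pi/2$, shows that $W$ is a polynomial on the line.

Now $\sum_k\pi_k(R_k-W)e^{Q_k}=0$, and domination along a ray forces $R_k=W$ for each $k$. Hence $R_1=\dots=R_m$ on $\mathbb C^p$. Since $\sum_k\dot\pi_k=0$ and $\sum_k\dot Q_k=0$, we obtain $\dot\theta=0$.

*Model III.* We first show that, for almost every $\theta$, any entire $W$ is a polynomial. The argument adapts Nevanlinna's estimate of the logarithmic derivative to a derivative in the parameter. The moment generating function of $\mathrm{epd}_p(0,\Sigma,\beta)$ is

$$\sum_{j\ge0}\frac{\Gamma\{(2j+p)/\beta\}\,\Gamma(p/2)}{\Gamma(p/\beta)\,\Gamma(j+p/2)\,j!}\Big(\frac{\zeta^T\Sigma\zeta}4\Big)^j.\tag{A.2}$$

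Since $|\Gamma(w)|\le\Gamma(\operatorname{Re}w)$ and $\beta_k>1$, $M_\theta(\zeta)$ extends holomorphically to a complex neighbourhood of any real $\theta$. There $\log|M_\theta(\zeta)|\le C\rho^\gamma$ for $|\zeta|\le\rho$, $\rho\ge1$, with some finite $\gamma$.

Suppose that $u$ is holomorphic on $|t|\le4$, $u(0)\neq0$, and $|u|\le e^\Lambda|u(0)|$ with $\Lambda\ge1$. By Jensen's formula, $u$ has at most $C\Lambda$ zeros $t_j$ in $|t|\le2$. By Landau's lemma (Titchmarsh, 1986, §3.9), $|u'/u-\sum_j(t-t_j)^{-1}|\le C\Lambda$ on $|t|\le1$. Consequently $\int_{-1}^1|u'/u|^{1/2}dt\le C\Lambda$.

Apply this to $u(t)=M_{\theta+tv}(\zeta)$, with $v$ a short coordinate vector and $\Lambda=1+C\rho^\gamma-\log|M_\theta(\zeta)|$. Let $\mathrm{av}_\rho$ denote the average over $|\zeta|\le\rho$. By subharmonicity, $\mathrm{av}_\rho\log|M_\theta|\ge\log|M_\theta(0)|=0$. Integrating also over real $\theta$, we find for every sufficiently small ball $O\subset\Theta$ that

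$$\int_O\mathrm{av}_\rho\,|\nabla_\theta M_\theta/M_\theta|^{1/2}\,d\theta\le C\rho^\gamma .$$

Sum over $\rho=2^j$ with weights $\rho^{-\gamma-1}$. For almost every $\theta$ the integrand is then $O(\rho^{\gamma+1})$. At such a $\theta$, if $W$ is entire, subharmonicity of $|W|^{1/2}$ gives polynomial growth. So $W$ is a polynomial.

Exclude also the $\theta$ for which some $\beta_k$ is rational. Let $f_k$ be $\pi_k$ times the $\mathrm{epd}_p(d_k,\Sigma_k,\beta_k)$ density. Inverting $\dot M=WM$ gives $\sum_ka_kf_k=0$ away from the centres, where $a_k=\{\dot f_k-W(-\partial)f_k\}/f_k$. Each $a_k$ has polynomial growth. On a ray from $d_k$ it is a finite sum of powers of the radius $\rho$, possibly multiplied by $\log\rho$. For the smallest shape, $a_k$ must decay faster than every power, and so vanishes. By induction every $a_k$ vanishes.

With $U(x)=(x^T\Sigma_k^{-1}x)^{\beta_k/2}$, this says that

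$$\mathrm{const}-\dot U+\dot d_k\cdot\nabla U=e^UW(-\partial)e^{-U}.$$

The left side has terms of orders $1$, $\rho^{\beta_k-1}$, $\rho^{\beta_k}$ and $\rho^{\beta_k}\log\rho$. If $W$ has degree $j\ge2$ and leading part $W_j$, the right side contains the nonzero term $W_j(\nabla U)$, of order $\rho^{j(\beta_k-1)}$. By irrationality no other term has this order. Hence $W=w_0+w\cdot\zeta$. Comparing orders gives $\dot\beta_k=0$, $\dot\Sigma_k=0$, $\dot d_k=w$ and $\dot\pi_k=w_0\pi_k$. The constraints then give $\dot\theta=0$. ∎

**Proof of Theorem 1:** Only condition (iii) of Lemma A.2 remains. By (2.1),

$$E_\psi h_{b,j}(x_1,\vartheta)=\frac1{2\pi\mathrm i}\oint\tau^j(KM_\theta/M_\vartheta)(\tau b)\,d\tau .$$

Differentiate at $\vartheta=\theta$. If $J\dot\theta=0$, Lemma A.3 shows that $K\dot M/M$ is entire. In Models I and III, $K$ has no zeros and Lemma A.4 applies.

In Model II, (A.2) gives $K(\zeta)=e^{\zeta\cdot\bar\mu}K_\beta(\zeta^T\Sigma\zeta)$, with $K_\beta$ entire and $K_\beta(0)=1$.

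Let $p\ge2$, and take coordinates in which $\Sigma=I$. The zero set of $K$ is a locally finite union of irreducible quadrics $\{\zeta\cdot\zeta=a\}$, $a\ne0$. The function $\dot M/M$ is holomorphic off the common zeros of $K$ and $M$, and sets of codimension two are removable. So it is entire unless $M$ vanishes on one of these quadrics. Choose real orthonormal $e_1,e_2$ for which the numbers $b_k=d_k\cdot(e_1+\mathrm ie_2)$ are distinct. The curve

$$\zeta(\tau)=\tau(e_1+\mathrm ie_2)+\frac a{4\tau}(e_1-\mathrm ie_2)$$

lies in the quadric, and $M(\zeta(\tau))=\sum_k\pi_k\exp\{\tau b_k+o(1)\}$. Along a generic ray one term dominates, so $M$ does not vanish identically there. Lemma A.4 again applies.

Let $p=1$. By Lemma A.4 and finite dimensionality, there are finitely many zeros $\zeta_l\ne0$ of $M$ such that $\dot\theta=0$ whenever $\dot M/M$ is regular at all of them. For $\Sigma$ outside a countable set, $K_\beta(\Sigma\zeta_l^2)\ne0$ for every $l$. Then $J$ is injective. ∎

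**Lemma A.5** *Under the assumptions of Theorem 2(b), any $a\in L^2(f)$ orthogonal to all coordinates of $h(\cdot,\theta)$ belongs to $\mathcal N$.*

**Proof of Lemma A.5:** Put $S(\zeta)=\int e^{\zeta\cdot x}af\,dx$. Write $M_f=KM=\sum_k\pi_ke^{Q_k}$, where now $Q_k=\zeta\cdot\mu_k+\zeta^T\Sigma_k\zeta/2$. By Lemma A.3, $A=S/M_f$ is entire. We approximate $A$ by polynomials.

*Step 1: an equivalent norm.* Take coordinates in which the largest covariance is $I$. Let $H(u)=\max\{\mu_k\cdot u:\Sigma_k=I\}$, so that $f(x)\asymp\exp\{-|x|^2/2+H(x)\}$. For $\zeta=u+\mathrm iv$, put $\omega(\zeta)=\exp\{-2|u|^2-2H(u)\}$. Since $H$ is Lipschitz, completing the square gives $\int e^{2u\cdot x}\omega\,du\asymp1/f(x)$. Plancherel's theorem in $v$ then gives, for every $a\in L^2(f)$,

$$\int_{\mathbb C^p}|S|^2\omega\asymp\int|a|^2f.\tag{A.3}$$

*Step 2: division.* Put $w=\omega\sum_k|e^{Q_k}|^2$. We claim that $A\in L^2(w)$. Fix $\zeta_0$, and let $k$ maximise $|\pi_ke^{Q_k(\zeta_0)}|$. Let $\rho=1$ if the covariances are equal, and $\rho=(1+|\zeta_0|)^{-1}$ otherwise. Then

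$$m_{\zeta_0}(\eta):=\frac{M_f}{\pi_ke^{Q_k}}(\zeta_0+\rho\eta)=\sum_lc_le^{P_l(\eta)},\qquad|c_l|\le c_k=1,$$

where the $P_l$ are quadratics vanishing at zero, with coefficients bounded uniformly in $\zeta_0$.

In every limit of this family the $P_l$ are distinct. For equal covariances they are $(\mu_l-\mu_k)\cdot\eta$. Otherwise their quadratic parts differ if $\zeta_0$ stays bounded. If $|\zeta_0|\to\infty$, they tend along a subsequence to $\eta^T(\Sigma_l-\Sigma_k)e$ with $|e|=1$, and these differ by nonsingularity.

Hence no limit of $m_{\zeta_0}$ is the zero function. So $|m_{\zeta_0}|\ge c$ at some point of the unit ball, while $|m_{\zeta_0}|\le C$ on the ball of radius three. Apply the sub-mean inequality to the nonpositive function $\log(|m_{\zeta_0}|/C)$ on the ball of radius two about that point. It shows that the average of $\log|m_{\zeta_0}|$ over the unit ball is bounded below, uniformly in $\zeta_0$. For every entire $Y$, subharmonicity of $\log|Y|$ and Jensen's inequality now give

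$$|Y(0)|^2\le C\int_{|\eta|\le1}|Ym_{\zeta_0}|^2.$$

Since $2|u|^2=|\zeta|^2+\operatorname{Re}(\zeta\cdot\zeta)$, on $|\zeta-\zeta_0|\le1$ we have $\omega\asymp|e^P|^2$ for a polynomial $P$, with uniform constants. Taking $Y(\eta)=(A\pi_ke^{Q_k+P})(\zeta_0+\rho\eta)$ gives

$$|A(\zeta_0)|^2w(\zeta_0)\le C\rho^{-2p}\int_{|\zeta-\zeta_0|\le\rho}|S|^2\omega .$$

The radius $\rho$ changes by at most a factor two within these balls. Integration over $\zeta_0$ and (A.3) prove the claim.

*Step 3: dilation.* We have $w=\sum_k\exp(-q_k+l_k)$. Here $q_k=u^T(2I-\Sigma_k)u+v^T\Sigma_kv$ is positive definite, and $l_k=2\mu_k\cdot u-2H(u)$ is positively homogeneous of degree one. Hence $w(t\zeta)\le Cw(\zeta)$ for all $t\ge1$. The functions $A_\sigma(\zeta)=A(\sigma\zeta)$ are therefore bounded in $L^2(w)$ as $\sigma\uparrow1$, and converge weakly to $A$.

For complex $\sigma$ near a point of $(0,1)$ we have $q_k(\zeta/\sigma)\ge(1+c)q_k(\zeta)$, so $A_\sigma$ is locally bounded in $L^2(w)$ there. The same holds near $\sigma=0$, because Step 2 and the sub-mean inequality give $|A(\zeta)|\le Ce^{C|\zeta|^2}$. Thus $\sigma\mapsto A_\sigma$ is holomorphic, with values in $L^2(w)$, on a connected neighbourhood of $[0,1)$. Its Taylor coefficients at zero are polynomials. Any function orthogonal to the polynomials is therefore orthogonal to all $A_\sigma$, and hence to $A$.

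Choose polynomials $A^{(j)}\to A$ in $L^2(w)$. The transform of $A^{(j)}(-\partial)f$ is $A^{(j)}M_f$, and $|M_f|^2\omega\le w$. By (A.3), $A^{(j)}(-\partial)f/f\to a$ in $L^2(f)$. Taking real parts gives $a\in\mathcal N$. ∎

**Proof of Theorem 2:** Take coordinates in which $\Sigma_0=I$, and let $H_\alpha$ be the orthonormal Hermite polynomials. Then

$$e_\alpha(x):=E\{H_\alpha(z_1)\mid x_1=x\}=\frac{(-1)^{|\alpha|}}{\sqrt{\alpha!}}\frac{\partial^\alpha f(x)}{f(x)}.$$

Completeness of the $H_\alpha$ gives $\mathcal N^\perp=\{a\in L^2(f):Ta=0\}$. In particular the coordinates of $h$ lie in $\mathcal N^\perp$. By (A.1), $J=-E(hs^T)=-E(hs_*^T)$. Since $J$ is injective, $I_*>0$.

*Upper bound in (a).* Take $\check\theta=\theta+I_*^{-1}P_ns_*$. Since $\Sigma_k>\Sigma_0$, the law of $y_i$ is differentiable in quadratic mean. Its score $s_y$ satisfies $E(s_y\mid x)=s$. Under $\theta$, the vectors $(I_*^{-1}s_*(x_i),s_y(y_i))$ are independent and centred given the noise. Along any sequence from $\mathcal D_n$, their average conditional covariance converges by the last part of Lemma A.1. Their conditional Lindeberg sums tend to zero in mean.

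Their normalised sum is thus asymptotically normal, with first block $I_*^{-1}$ and cross-covariance the identity. The likelihood ratio of the complete data $(y_i,z_i)_{i\le n}$ involves only the $y_i$. Le Cam's third lemma gives $\sqrt n(\check\theta-\theta)-t\Rightarrow N(0,I_*^{-1})$ under $\theta+t/\sqrt n$.

*Lower bound in (a).* Fix $\kappa>0$. Assign the indices independently and uniformly to $n_1=\lfloor n/\kappa\rfloor$ clumps. In clump $j$, put $z_i=\sqrt r\,\xi_j+\sqrt{1-r}\,\eta_i$, with independent standard normal $\xi_j$ and $\eta_i$. The probability that some clump exceeds $\log n$ is at most $n_1(C/\log n)^{\log n}\to0$. Since $\ell$ is bounded, it suffices to bound the risk under this random assignment.

Given $\xi$, Mehler's formula shows that the $z_i$ are iid with density $g(1+w_n/\sqrt n)$, where

$$w_n=\frac{\sqrt n}{n_1}\sum_{j\le n_1}\sum_{\alpha\ne0}r^{|\alpha|/2}H_\alpha(\xi_j)H_\alpha .$$

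Because $\sum_\alpha r^{|\alpha|}<\infty$, the central limit theorem in $L^2(g)$ gives $w_n\Rightarrow\sqrt\kappa\sum_{\alpha\ne0}r^{|\alpha|/2}\gamma_\alpha H_\alpha$, with iid standard normal $\gamma_\alpha$. By Skorokhod's theorem we may assume that this convergence holds for almost every $\omega$ in an auxiliary probability space.

Fix such an $\omega$. The law of $(y_i,z_i)$ is then a product of two sequences differentiable in quadratic mean. This property passes to $x_i$, with the score replaced by its conditional expectation (Le Cam and Yang, 1988). The resulting score is

$$u=t^Ts+\Xi(\omega),\qquad\Xi=\sqrt\kappa\sum_{\alpha\ne0}r^{|\alpha|/2}\gamma_\alpha e_\alpha .$$

Let $\Lambda_n(t,\omega)$ be the likelihood ratio of the sample with respect to $f^{\otimes n}$. By local asymptotic normality, its finite dimensional distributions under $f^{\otimes n}$ converge to those of $\Lambda(t,\omega)=\exp\{Z(u)-\|u\|^2/2\}$, where $Z$ is white noise on $L^2(f)$.

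This convergence survives integration over $\omega$, jointly for $t\in H$. Indeed, $\int(\Lambda_n\wedge L)\,d\omega$ differs in mean by at most $L/\sqrt N$ from an average over $N$ independent draws of $\omega$, uniformly in $n$. The truncation error has mean $1-E\int(\Lambda_n\wedge L)\,d\omega$. This tends to $1-E\int(\Lambda\wedge L)\,d\omega$, which is small for large $L$.

The integrated ratios and their limits have mean one, so they are uniformly integrable. For a prior $(\varpi_t)$ on $H$, the Bayes risk is

$$E\inf_a\sum_{t\in H}\varpi_t\,\ell(a-t)\int\Lambda_n(t,\omega)\,d\omega .$$

This is the expectation of a Lipschitz function of those ratios. It therefore converges to the Bayes risk for white noise with drift $t^Ts+\Xi$. That experiment is a Gaussian shift with information

$$I_\kappa=\langle s,(1+\kappa\mathcal K)^{-1}s^T\rangle,\qquad\mathcal K=\sum_{\alpha\ne0}r^{|\alpha|}e_\alpha\otimes e_\alpha .$$

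In a Gaussian shift, the supremum of the Bayes risks over finitely supported priors is $E\ell\{N(0,I_\kappa^{-1})\}$ (van der Vaart, 1998, Chapter 8). As $\kappa\to\infty$, $(1+\kappa\mathcal K)^{-1}$ converges strongly to the projection on $\ker\mathcal K$. Since $s$ has mean zero, $I_\kappa\to I_*$. This proves (a).

*Part (b).* Define $\mathcal A:L^2(f)\to\ell^2$ by $\mathcal Aa=E(ha)$. Then $\Omega=\mathcal A\mathcal A^*$ and $J=-\mathcal As$. As $\lambda\downarrow0$, the operator $\mathcal A^*(\mathcal A\mathcal A^*+\lambda)^{-1}\mathcal A$ converges strongly to the projection on the closed span of the coordinates of $h$. By Lemma A.5 this span is $\mathcal N^\perp$. Hence

$$V_\lambda\le B(\Omega+\lambda)B^*=\{J^*(\Omega+\lambda)^{-1}J\}^{-1}\to I_*^{-1}.$$

Conversely, $E(Bhs_*^T)$ is minus the identity, so the Cauchy–Schwarz inequality gives $V_\lambda\ge I_*^{-1}$. ∎

**Lemma A.6** *Let $g_n$ be densities with $\sup(g_n/g)\to1$. There is a noise with marginals exactly $g$ that satisfies (C2) and is within $o(1)$ of $g_n^{\otimes n}$ in total variation.*

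**Proof of Lemma A.6:** Choose positive $\eta_n\to0$ with $(1-\eta_n)g_n\le g$. With probability $1-\eta_n$, draw the whole sample iid from $g_n$. Otherwise draw it iid from $\{g-(1-\eta_n)g_n\}/\eta_n$. The marginals are $g$, and for $i\ne j$ the covariances in (C2) are $O(\eta_n)$. ∎

For Remark 6.2, take $g_n=N(v_n,(1-\eta_n)\Sigma_0)$, where $\eta_n\to0$ and $|v_n|=\eta_n$. Then $\sup(g_n/g)\to1$. With the noise of Lemma A.6, the parameter $(\theta,\bar\mu-v_n,\bar\Sigma+\eta_n\Sigma_0)$ gives data within $o(1)$ of an iid sample from $f$. The sequence $\eta_n$ may tend to zero arbitrarily slowly.

**Proof of Theorem 3:** *(a)* Take $\Sigma=I$ and $\pi_1>1/2$. Let $G_n$ and $G$ be the laws of $y_1$ under $\theta_n$ and $\theta$. Write $G_n=\pi_{1n}\delta_{\mu_{1n}}*(\delta_0+\nu_n)$. For large $n$, the measures $\nu_n$ have mass at most some $\rho<1$ and uniformly bounded support. Hence $G_n$ has the convolution inverse

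$$G_n^{-1}=\pi_{1n}^{-1}\delta_{-\mu_{1n}}*\sum_{j\ge0}(-\nu_n)^{*j},\qquad\int e^{|v|^\beta}\,d|G_n^{-1}|(v)\le C\sum_j\rho^je^{Cj^\beta}<\infty .$$

Subadditivity of $|x|^\beta$ gives $|\log g(x-v)-\log g(x)|\le|v|^\beta$. Therefore $|(G-G_n)*g|\le o(1)g$ and $|G_n^{-1}|*g\le Cg$. The function

$$g_n=g+G_n^{-1}*(G-G_n)*g$$

has integral one and satisfies $\sup|g_n/g-1|\to0$. It is thus a density for large $n$, and $G_n*g_n=G*g$. Apply Lemma A.6.

*(b)* Call $t\in\mathbb R^p$ a regular zero if $M(\mathrm it)=0$ and the derivative of $t\mapsto M(\mathrm it)$ maps onto $\mathbb C$. We first show that $\dot\theta=0$ if $\dot M(\mathrm it)=0$ at every regular zero.

Let $\mathcal Z=\{w\in\mathbb C^m:|w_k|=1,\ \sum_k\pi_kw_k=0\}$. The three group weights in (C4) are the sides of a nondegenerate triangle. This gives a point $w^0\in\mathcal Z$, constant on each group, whose three values are pairwise independent over $\mathbb R$. Near $w^0$, $\mathcal Z$ is a manifold. The group centres are not collinear, so $t\mapsto\sum_k\pi_kw_ke^{\mathrm it\cdot d_k}$ has a surjective derivative at $t=0$ for all $w$ near $w^0$.

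Suppose that real numbers $a_k$ satisfy $\sum_k\pi_ka_kw_k=0$ for all $w\in\mathcal Z$ near $w^0$. Then the $a_k$ are equal. Indeed, differentiating along $\mathcal Z$ shows that $v\mapsto\sum_k\pi_ka_kw_k^0v_k$ vanishes on the kernel of $v\mapsto\sum_k\pi_kw_k^0v_k$, for $v\in\mathbb R^m$. So some real linear map of $\mathbb C$ sends each $w_k^0$ to $a_kw_k^0$. It has three pairwise independent eigenvectors and is therefore scalar.

Fix $w\in\mathcal Z$ near $w^0$ and a unit vector $e$. By (C4) and Kronecker's theorem, $\mathbb R^p$ acts minimally on the torus of phases $(e^{\mathrm it\cdot d_k})_k$ modulo a common factor. Its returns to any open set are thus relatively dense. Hence there are $t_j$ with $|t_j|\to\infty$ and $t_j/|t_j|\to e$ whose phases tend to $w$ modulo a common factor. By the implicit function theorem, a change of size $o(1)$ makes them regular zeros. Then

$$0=\dot M(\mathrm it_j)=\sum_k(\dot\pi_k+\mathrm i\pi_kt_j\cdot\dot d_k)e^{\mathrm it_j\cdot d_k}.$$

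Dividing by $|t_j|$ gives $\sum_k\pi_k(e\cdot\dot d_k)w_k=0$. By the preceding paragraph all the $\dot d_k$ are equal, hence zero. The display then gives $\sum_k\dot\pi_kw_k=0$, and in the same way $\dot\pi_k=0$.

At each $\theta$ satisfying (C4), finitely many regular zeros already force $\dot\theta=0$. They continue to smooth branches $t_l(\vartheta)$ with the same property on a neighbourhood, which we take disjoint from its relabelled copies. Choose a smooth cutoff $\chi$ supported there, with $\chi(\theta)\ne0$. Countably many of the sets $\{\chi\ne0\}$ cover all contrasts satisfying (C4).

Form $h$ as in Section 3 from the functions $\chi(\vartheta)e^{\mathrm it_l(\vartheta)\cdot x}$, extended by relabelling, with $F=1+|x|^2$. Conditions (i) and (ii) of Lemma A.2 hold. The complex coordinates of $J\dot\theta$ are nonzero multiples of $\chi(\theta)\hat g(t_l)\dot M(\mathrm it_l)$, where $\hat g$ is the characteristic function of $g$. Since $\exp(-u^{\beta/2})$ is completely monotone, $g$ is a scale mixture of centred normal densities. Thus $\hat g>0$ and (iii) holds. ∎

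**Proof of Theorem 4:** With probability tending to one, $|\hat\theta-\theta|\le\varepsilon_n$ and $k_0$ maximises $|d_k|$. There are finitely many possible $k_0$, so we treat it as fixed. Since $\beta>1$, $ne^{-cR^\beta}\to0$. We may therefore also assume that all $|x_i|$ and $|z_i|$ are at most $R$.

We have $d_{k_0}\cdot(d_{k_0}-d_k)\ge|d_{k_0}-d_k|^2/2$. So, at $\vartheta=\theta$, the measure $\nu^{*q}$ is supported at distance at least $cq$ from the origin. The law $G$ of $y_1$ satisfies

$$G*\nu_k*\sum_{j<q}(-\nu)^{*j}=\pi_k\delta_{\mu_k}*\{\delta_0-(-\nu)^{*q}\}.$$

Since $R=o(q)$, for large $n$ and $|z|\le R$ this gives

$$Ea_\varphi(y_1+z,\theta)=\sum_k\pi_k\mathbf 1\{\mu_k+z\in A_k\}.$$

Given the noise, the variables $a_\varphi(x_i,\theta)-\mathbf 1\{x_i\in A_{c_i}\}$ are thus independent and centred. They are bounded by $C^q=n^{o(1)}$. Hoeffding's inequality and a union bound over the net give

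$$D:=\max_\varphi|P_na_\varphi(\cdot,\theta)-1+L_n(\varphi)|=O_p(C^q\varepsilon_n).$$

Let $\varphi_n$ be the rule at a net point within $1/n$ of $\psi$. By the definition of $\hat\varphi$,

$$L_n(\hat\varphi)\le L_n(\varphi_n)+2D+P_n\sup_{|\vartheta-\theta|\le2\varepsilon_n}|a_{\varphi_n}(\cdot,\vartheta)-a_{\varphi_n}(\cdot,\theta)|.\tag{A.4}$$

We need a bound near the decision boundaries. Put $u_{kl}(x)=\log\{\pi_kg(x-\mu_k)\}-\log\{\pi_lg(x-\mu_l)\}$. For $|x|\le2R$ and parameters near $\psi$, it is Lipschitz in $(x,\psi)$ with constant $R^C$. The function $U(x)=(x^T\Sigma^{-1}x)^{\beta/2}$ satisfies

$$\{\nabla U(a)-\nabla U(b)\}\cdot(a-b)\ge c(|a|+|b|)^{\beta-2}|a-b|^2.$$

So the derivative of $u_{kl}$ in the direction $\mu_k-\mu_l$ is at least $c/R$ on that ball. Now let $\eta\le1$, and consider the points $|x|\le R+1$ at which $\varphi_{\psi'}(x')\ne\varphi_\psi(x)$ for some $|x'-x|+|\psi'-\psi|\le\eta$. Each satisfies $|u_{kl}(x)|\le R^C\eta$ for some $k\ne l$. Integrating along lines parallel to $\mu_k-\mu_l$ shows that they occupy a volume at most $R^{C}\eta$.

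Every $x_i$ has the bounded density $f$, whatever the dependence. Hence $L_n(\varphi_n)-L_n(\varphi_\psi)=O_p(R^C/n)$.

Finally, the measures defining $a_{\varphi_n}$ are sums of at most $C^q$ atoms. As $\vartheta$ varies in (A.4), their masses change by at most $C^q\varepsilon_n$ and their positions by at most $Cq\varepsilon_n$. The volume bound, together with the same bound for a shell about $|x|=R$, shows that the last term of (A.4) has expectation at most $C^qR^C\varepsilon_n=n^{-1/2+o(1)}$. This proves the theorem. ∎
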